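# A Tight Approximation for Stochastic Coupon Probing in Social Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the approximability of stochastic coupon probing. A company offers coupons to users adaptively, and the users who accept become seeds of a monotone submodular influence function. Each user may be probed at most a constant number $K$ of times, and the redeemed coupons must fit in a budget on every realization. Tang (2018) introduced the problem and gave an approximation ratio of about $0.03$. For every fixed $\epsilon>0$, we give a randomized polynomial-time policy with ratio $1-1/\mathrm e-\epsilon$ against the optimal adaptive policy. It never exceeds the budget and does not require coupons to be small. No ratio above $1-1/\mathrm e$ is possible unless NP = RP.

## 1 Introduction

A coupon given to a well-connected customer can bring a product to the attention of many others. The company pays only for coupons that are redeemed, so it can benefit from approaching customers one at a time and adjusting its offers to their answers.

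Tang [15] formalized this as *stochastic coupon probing*. An *outer* constraint allows at most $K$ offers per user, where $K$ is a constant. An *inner* constraint limits the total value of redeemed coupons to $B$. The main theorem of [15] gives the ratio $(1-1/\mathrm e)(1-\beta)(1-2\beta)\beta/2$ for $\beta\in[0,1/2]$, which is below $0.031$. We improve it to $1-1/\mathrm e-\epsilon$, which is best possible.

The relaxation in [15] enforces the budget only in expectation, and rounding it loses a constant factor. We instead run continuous greedy on a decision tree of constant size, with the budget enforced on every branch. Such a tree cannot distinguish all coupon values, and rounding values up would violate the budget. We therefore *refine the tree at every greedy step*. We show that a bounded refinement always lets us imitate the optimal policy with respect to the current gradient, using coupons no more expensive than its own.

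The exponent of our running time depends only on $\epsilon$ and $K$, but it is extremely large. The result settles the approximation threshold and is not intended as a practical algorithm.

Section 2 discusses earlier work and Section 3 states the problem. Section 4 presents and analyzes the policy, Section 5 gives the matching hardness bound, and Section 6 concludes. Table 1 collects the main symbols.

**Table 1: Symbol table.**

| Notation | Meaning |
|---|---|
| $p_{v,c}$ | probability that user $v$ accepts coupon $c$ |
| $f,\ F$ | a utility with values in $[0,1]$, and its Poisson extension |
| $Q,\ \mathcal R$ | skeletons (decision trees) |
| $q_e,\ c_e$ | probability and coupon cap of edge $e$ |
| $P(s),\ b_s$ | probability and budget of terminal $s$ |
| $\mu_e,\ y_s$ | fractional seeds on edge $e$ and at terminal $s$ |
| $D,\ T$ | depth bound and number of greedy steps |

## 2 Related Work

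The first related topic is seeding and pricing under a budget. Submodular influence functions go back to Kempe, Kleinberg and Tardos [9]. We know of no improvement on [15] for the full coupon probing problem, but some special cases have better ratios.

Balkanski and Hartline [1] study posted prices, which correspond to $K=1$. When all prices are vanishingly small relative to the budget, they obtain $(1-1/\mathrm e)^2$ in polynomial time and $1-1/\mathrm e$ without regard to computation. Feldman, Gkatzelis, Rosner and Talgam-Cohen [6] obtain $(1-1/\mathrm e)/4$ in a contract model that amounts to one useful coupon per user, and $1-1/\mathrm e$ when these coupons are all equal. These guarantees hold against benchmarks stronger than the optimal adaptive policy.

The second topic is stochastic submodular optimization with random costs. Known ratios include $(1-1/\mathrm e)/16$ for probing with state-dependent costs [16] and $(1-1/\sqrt{\mathrm e})/2$ for correlated stochastic knapsack [17]. These models do not have repeated offers to a user with one hidden threshold.

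We borrow several techniques. Continuous greedy and the Poisson view of submodular extensions are due to Calinescu, Chekuri, Pál and Vondrák [3]. Treating high-value items separately is standard for knapsack constraints [10, 14]. Cutting an adaptive policy into blocks originates with Bhalgat, Goel and Khanna [2] and was developed in [8, 11, 13]. The shift in Lemma 8 is the linear grouping of Fernandez de la Vega and Lueker [7]. The new ingredient is the refinement of the tree during continuous greedy, together with the imitation argument that supports it (Lemmas 8 and 9).

## 3 Preliminaries and Problem Formulation

### 3.1 Submodular Function and Its Poisson Extension

Let $f:2^{\mathcal V}\to[0,1]$ be monotone and submodular with $f(\emptyset)=0$. Write $f(v\mid S)=f(S\cup\{v\})-f(S)$. For a vector $w$, write $w(S)=\sum_{v\in S}w_v$.

For $x\in\mathbb R_{\ge0}^{\mathcal V}$, let $R(x)$ contain each $v$ independently with probability $1-\exp(-x_v)$, and put $F(x)=\mathbb E f(R(x))$. Then $\partial_vF(x)=\mathbb E f(v\mid R(x))$ is nonnegative and nonincreasing in $x$. For $a\ge0$ and $A\subseteq\mathcal V$,

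$$\exp(-\|a\|_1)\langle\nabla F(x),a\rangle\le F(x+a)-F(x)\le\langle\nabla F(x),a\rangle, \tag{1}$$

$$f(A)\le F(x)+\sum_{v\in A}\partial_vF(x). \tag{2}$$

The lower bound in (1) counts only the event that a Poisson process of intensity $a$ has exactly one point. The other two bounds follow from submodularity.

If $\|\mu\|_1\le1$, a *draw from* $\mu$ returns $v$ with probability $\mu(v)$, and otherwise returns nobody. By the upper bound in (1), adding a draw from $\mu$ to any fixed set gains at least as much in expectation as adding $R(\mu)$.

### 3.2 Models

We use the model of [15]. There is a set $\mathcal V$ of $n$ users and a finite set $\mathcal C$ of positive coupon values. Coupons larger than $B$ are discarded. The *attractiveness* $p_{v,c}\in[0,1]$ is nondecreasing in $c$.

User $v$ has an independent uniform threshold $\sigma_v\in[0,1]$ and accepts $c$ exactly when $\sigma_v\le p_{v,c}$. She then becomes a seed and the company pays $c$. Let $p^-$ be the largest attractiveness she has rejected so far, or $0$ if there is none. Her conditional probability of accepting $c$ is

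$$q=\frac{(p_{v,c}-p^-)^+}{1-p^-}\le p_{v,c}. \tag{3}$$

A seed set $S$ has influence $I(S)$. The function $I$ is monotone and submodular, satisfies $I(\emptyset)=0$, and is given by a value oracle.

### 3.3 Problem Formulation

A policy chooses each offer from the answers observed so far.

> **P.A:** Maximize $\mathbb E\,I(S)$ subject to the following on every realization.
>
> *Outer constraint:* each user receives at most $K$ offers.
>
> *Inner constraint:* the accepted coupons sum to at most $B$.

Let $\mathrm{OPT}$ be the optimal value, and let $\mathrm{OPT}_f$ be the optimal value when $I$ is replaced by $f$. Throughout, $1/\epsilon\ge10$ is an integer and $O(\cdot)$ hides absolute constants.

## 4 Stochastic Coupon Probing Policy

**Overview.** ALG I handles a utility $f$ with values in $[0,1]$ and obtains $(1-1/\mathrm e)\mathrm{OPT}_f-O(\epsilon)$. ALG II handles users whose individual influence is far above $\mathrm{OPT}$. These users rarely accept, so we can run ALG II first and continue with ALG I if it finds no seed.

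### 4.1 ALG I

ALG I uses a scale $\delta\le\epsilon^2$ and a set of at most $1/\delta$ *heavy* users. All other users are *light*. Put

$$D=\lceil\epsilon/\delta^2\rceil,\qquad T=D^2/\epsilon,\qquad \eta=g(\delta).$$

Here $g$ is a computable positive function, depending only on $\epsilon$ and $K$, with $g(t)\le\epsilon^2t^2/(10K)$. It is fixed in Section 4.3. The candidates for $\delta$ are $t_0,\dots,t_{J^2(J+1)}$, where $J=1/\epsilon$, $t_0=\epsilon^2$ and $t_{i+1}=g(t_i)$.

A quantity is *bounded* if it is at most a computable function of $\epsilon,K,\delta$ that does not involve $g$, $\eta$ or the instance.

**Skeletons.** A *skeleton* is a finite rooted tree. Each edge $e$ is marked *accept* or *reject*. It has a probability $q_e>0$ and a cap $c_e\in\mathcal C\cup\{0\}$, and reject edges have cap $0$. The probabilities leaving a node sum to at most $1$. There are three kinds of nodes.

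- A *named node* carries an offer $(v,c)$ to a heavy user, and its accept edges have cap $c$. The total probability of its accept (reject) edges is at most the probability that $v$ accepts (rejects) $c$, given her rejections above this node. On any path, $v$ is named at most $K$ times and never after accepting.
- A *batch node* has accept edges of total probability at most $\delta$.
- A *terminal* $s$ has no children and carries a budget $b_s\ge0$.

Every path has at most $D$ nonterminal nodes. At every node, the caps on the path to it, plus its coupon or budget if it has one, sum to at most $B$. Let $P(s)$ be the product of the probabilities on the path to $s$.

**Plans.** A *script* for a light user $v$ assigns a list of coupons to every batch node and terminal, with at most $K$ entries in total along any path. An entry at a batch node is *tagged* with an accept edge $e$ leaving that node, and its coupon is at most $c_e$. Coupons at a terminal $s$ are at most $\epsilon^3b_s$.

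The *mass* of an entry is the probability that it is the first entry along its path that $v$ would accept. It equals $(p_{v,c}-p')^+$, where $p'$ is the largest attractiveness of an earlier entry on the path, or $0$ if there is none.

A *plan* gives each light user a distribution over scripts. Let $q_e\mu_e(v)$ be the expected mass of her entries tagged $e$, and let $y_s(v)$ be the expected mass of her entries at $s$. We require:

- (C1) $\|\mu_e\|_1\le1$ for all $e$.
- (C2) $\mu_e(v)\le1/T$ for all $e,v$.
- (C3) At each terminal $s$, the expected sum of mass times coupon value, over all users and entries, is at most $b_s$.

Let $A_s$ be the set of heavy users who accept on the path to $s$. Put $a_s=\mathbf 1_{A_s}+\sum_e\mu_e$, summing over that path. Then $\|a_s\|_1\le D$.

A skeleton $Q'$ *refines* $Q$ if it comes with a map to $Q$ satisfying three conditions. The map preserves the root, parents, node kinds, named offers and marks. Caps and budgets in $Q'$ are at least those of their images. Finally, the edges that leave one node and have the same image $e$ have total probability at most $q_e$.

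**Lemma 1.** (a) *Given a script, choose for each entry a target between $0$ and its mass. Randomly deleting entries can make the expected masses equal to these targets.*

(b) *If $Q'$ refines $Q$, every plan on $Q$ lifts to a plan on $Q'$ in which each edge and terminal has the same $\mu$ or $y$ as its image.*

*Proof.* (a) Delete the entries of mass zero. Along a path, the remaining entries have attractiveness $p_1<p_2<\cdots$ and targets $m_j\le p_j-p_{j-1}$, where $p_0=0$. Keep entry $j$ independently with probability $m_j/(p_j-\sum_{i<j}m_i)\le1$. If it is kept, its mass is $p_j$ minus the total mass of the earlier kept entries. By induction, its expected mass is $m_j$.

(b) Copy each list to the preimages of its node. Replace a tag $e$ by a random preimage $e'$ leaving that node, chosen in proportion to $q_{e'}$. Use (a) to multiply the mass of this entry by $\sum_{e'}q_{e'}/q_e$, while keeping all terminal masses unchanged. ∎

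**Linearization.** A vector $y_s$ can have large norm, so the gradient alone does not predict the gain from a step of length $1/T$. The following procedure builds a substitute at a point $x$.

Start with $z=0$ and $G=0$. By sampling, maintain a vector $w\ge0$ with

$$\partial_vF(x+z/T)-\epsilon/n\le w_v\le\partial_vF(x+z/T).$$

The vector $z$ only grows, and we take minima of successive estimates so that $w$ never increases. Write $\bar w_v=\min\{w_v,\eta\}$. Call $(v,c)$ *open* if $v$ is light and $p_{v,c}>z_v$.

While $G<1/\epsilon$ and an open pair exists, choose an open pair maximizing $\bar w_v/c$. Give the interval $(z_v,p_{v,c}]$ of user $v$ the *slope* $w_v$, and add $w_v(p_{v,c}-z_v)$ to $G$. Then set $z_v=p_{v,c}$ and $\bar c_v=c$, and update $w$.

From now on, these symbols denote their final values. Let $\bar\lambda$ be the largest value of $\bar w_v/c$ over pairs that remain open, or $0$ if there are none. Define $\Psi(y)$ as the sum, over users $v$, of the integral of her slopes over $[0,\min\{y(v),z_v\}]$.

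**Lemma 2.**

(a) *$\Psi$ is concave, $\Psi(0)=0$, $\Psi(z)=G\le2/\epsilon$, and $\Psi(y)\ge\langle w,y\rangle$ for $0\le y\le z$.*

(b) *If $v$ is light and $p_{v,c}>z_v$, then $\bar w_v\le\bar\lambda c$. If $\bar\lambda>0$, then $G\ge1/\epsilon$. Moreover, $\bar\lambda\bar c_v\le\eta$ whenever $z_v>0$, and $\bar\lambda\sum_v\bar c_vz_v\le G$.*

(c) *$F(x+z/T)\le F(x)+\epsilon$.*

(d) *For $a,y\ge0$ with $\|a\|_1\le D$,*
$$F\big(x+(a+y)/T\big)-F(x)\ge\frac{1-\epsilon}{T}\big(\langle w,a\rangle+\Psi(y)\big).$$

*Proof.* The slopes of each user are nonincreasing and at least her final $w_v$. One iteration adds at most $1$ to $G$. This gives (a).

The first two claims of (b) follow from the definitions. Every ratio chosen by the procedure is at least $\bar\lambda$. Hence $\bar\lambda\bar c_v$ is at most $\eta$ and at most every slope of $v$, which gives the other two.

For (c), sum the upper bound in (1) over the iterations. The increase in $F$ is at most $(G+\epsilon)/T\le\epsilon$.

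For (d), add $\min\{y,z\}/T$ to $x$ interval by interval, in the order of the procedure, and then add $a/T$. At each addition, the current point is below the point at which the relevant slope or weight was estimated. Apply the lower bound in (1), using $\exp(-D/T)\ge1-\epsilon$, and then monotonicity. ∎

**Continuous greedy.** Let $\mathcal B$ consist of $0$ and all nonnegative numbers obtained by subtracting at most $D$ coupons from $B$. Below, "guess" means to try every possibility. Guessed skeletons have at most $N$ nodes, probabilities with denominators at most $N$, and budgets in $\mathcal B$. The bounded number $N$ comes from Section 4.3.

> **Algorithm 1: Continuous Greedy with Refinement**
>
> 1. Guess $\delta$, the heavy users and a skeleton $Q_0$. Set $x_s=0$ at its terminals.
> 2. For $t=1,\dots,T$:
>    - Linearize at $x_s$ for every terminal $s$ of $Q_{t-1}$, obtaining $w_s$ and $\Psi_s$.
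>    - Guess a refinement $Q_t$ of $Q_{t-1}$. Write $s$ for the image of a terminal $s'$ of $Q_t$.
>    - Solve **P.B:** maximize $\sum_{s'}P(s')\big(\langle w_s,a_{s'}\rangle+\Psi_s(y_{s'})\big)$ over plans on $Q_t$.
>    - Set $x_{s'}=x_s+(a_{s'}+y_{s'})/T$.
> 3. Lift the $T$ plans to $Q_T$ and return their average.

The returned plan satisfies $a_s+y_s=x_s$ at every terminal. There are polynomially many guesses and polynomially many scripts per user. Since $\Psi_s$ is separable, concave and piecewise linear, P.B is a linear program of polynomial size.

**Rounding.** Each light user independently draws a script from the plan. We then walk down from the root, stopping whenever no edge is selected.

- At a named node, make the offer. Select each edge $e$ matching the answer with probability $q_e$ divided by the conditional probability of that answer.
- At a batch node $u$, offer the lists of the non-seed users in a fixed order. At the first acceptance, follow its tag. If nobody accepts, select $e$ with probability $q_e(1-\|\mu_e\|_1)/(1-\nu_u)$, where $\nu_u=\sum_{e\text{ leaving }u}q_e\|\mu_e\|_1\le\delta$.
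- At a terminal $s$, each light non-seed user takes part independently with probability $1-2\epsilon$ and is offered her list until she accepts. Halt if the next coupon exceeds what remains of $b_s$.

**Lemma 3.** *The rounded policy is feasible, and its expected utility is at least $\sum_sP(s)F(a_s+y_s)-O(\epsilon)$.*

*Proof.* Feasibility follows from the definitions of skeletons and scripts.

Consider an ideal experiment that picks $s$ with probability $P(s)$ and makes an independent draw from $\mu_e$ for every batch edge on its path. By (C2), some user is drawn twice with probability at most $D^2/T=\epsilon$. Fix an outcome with no repetition.

Let $\mathcal E$ be the following event in the real process:

- For each drawn user, the first entry she would accept along this path has the tag for which she was drawn.
- No other light user would accept any batch entry along this path.
- The named answers and the random edge selections agree with the path.

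On $\mathcal E$, the policy reaches $s$ with exactly the prescribed seeds. Entries skipped because a batch ended early do not matter, since they would have been rejected or belong to a seed. The events for different outcomes are disjoint.

Let $\rho_v$ be the expected mass of all entries of $v$ at batch nodes on the path. Then $\rho_v\le D/T$ and $\sum_v\rho_v=\sum_u\nu_u\le D$. Therefore

$$\prod_v(1-\rho_v)\ge\exp\Big(-\sum_v(\rho_v+\rho_v^2)\Big)\ge(1-\epsilon)\prod_u\exp(-\nu_u).$$

The ratio of $\Pr[\mathcal E]$ to the ideal probability is at least $\prod_v(1-\rho_v)/\prod_u(1-\nu_u)$, where the last product is over batch nodes at which nobody was drawn. The ratio is thus at least $(1-\epsilon)(1-\delta k_s)$, where $k_s$ counts the accept edges of batch nodes on the path. Since $\sum_sP(s)k_s\le D\delta$, the total ideal probability lost is $O(\epsilon+D\delta^2)=O(\epsilon)$.

Now condition on $\mathcal E$ and ignore the halting rule. Each remaining light user joins independently with probability $(1-2\epsilon)y_s(v)/(1-\rho_v)$. The payments are independent and at most $\epsilon^3b_s$ each, and their total has mean at most $(1-\epsilon)b_s$. By Chebyshev's inequality, the total exceeds $(1-\epsilon^3)b_s$ with probability at most $2\epsilon$. Otherwise the halting rule has no effect.

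By submodularity, the participation coins lose at most a $2\epsilon$ fraction of the utility. Finally, single draws are at least as good as Poisson sets, by Section 3.1. Averaging over the ideal outcomes proves the bound. ∎

ALG I rounds the plan from every guess, estimates each utility to within $\epsilon$ by simulation, and selects the best policy. Polynomially many samples make all estimates in the entire computation accurate with probability at least $1-\epsilon$. We assume this event below. Feasibility does not depend on it.

### 4.2 ALG II

Suppose $\mathrm{OPT}\le\Lambda\le2\,\mathrm{OPT}$. Let $c_{\max}$ be the largest coupon, and put

$$\mathcal V_0=\{v:I(\{v\})>\Lambda/\epsilon\},\qquad W_0=\sum_{v\in\mathcal V_0}p_{v,c_{\max}}I(\{v\}).$$

ALG II offers $c_{\max}$ to the users of $\mathcal V_0$ until one accepts. On the remaining users, define the monotone submodular function $f=\min\{1,\epsilon^2I/\Lambda\}$.

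**Lemma 4.** *ALG II finds a seed with probability at most $\epsilon$ and has expected utility at least $(1-\epsilon)W_0$. Moreover,*
$$\mathrm{OPT}\le W_0+(\Lambda/\epsilon^2)\mathrm{OPT}_f+2\epsilon\Lambda.$$

*Proof.* ALG II is feasible, and an acceptance is worth more than $\mathrm{OPT}/\epsilon$. So an acceptance has probability at most $\epsilon$, and each user in $\mathcal V_0$ is reached with probability at least $1-\epsilon$.

Run an optimal policy, but only simulate its offers to $\mathcal V_0$. This loses at most $W_0$. By Markov's inequality, the influence crosses $\Lambda/\epsilon^2$ with probability at most $\epsilon^2$. The crossing overshoots by at most $\Lambda/\epsilon$.

The expected gain after the crossing is at most $\mathrm{OPT}$, by submodularity and because the continuation can be simulated on unprobed users. Indeed, by (3), a user with fewer real rejections accepts an offer with a probability $q'$ at least the desired probability $q$. Make the offer with probability $q/q'$, and otherwise record a rejection.

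Truncation therefore loses at most $\epsilon^2(\Lambda/\epsilon+\Lambda)\le2\epsilon\Lambda$. ∎

### 4.3 Put It All Together

The final policy runs ALG II. If nobody accepts, it runs ALG I on $\mathcal V\setminus\mathcal V_0$ with utility $f$ and with $\epsilon^3$ in place of $\epsilon$.

The value $\mathrm{OPT}$ lies between $\max_vp_{v,c_{\max}}I(\{v\})$ and $n$ times that number, so $O(\log n)$ guesses for $\Lambda$ suffice. For each guess, the exact value of ALG II and a lower estimate of the $f$-value of ALG I give a lower bound on the utility. We use the guess with the largest lower bound.

**Theorem 1.** *For every fixed $K$ and $\epsilon>0$, there is a randomized polynomial-time policy for P.A that satisfies both constraints on every realization and has expected influence at least $(1-1/\mathrm e-\epsilon)\mathrm{OPT}$.*

The theorem reduces to the following lemma.

**Lemma 5.** *For some sequence of guesses, Algorithm 1 ends with*
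$$\sum_sP(s)F(x_s)\ge(1-1/\mathrm e)\mathrm{OPT}_f-O(\epsilon).$$

*Proof of Theorem 1.* By Lemmas 3, 4 and 5, a correct guess of $\Lambda$ gives a lower bound of at least

$$(1-\epsilon)\Big(W_0+\frac{\Lambda}{\epsilon^2}\big((1-1/\mathrm e)\mathrm{OPT}_f-O(\epsilon^3)\big)\Big)\ge(1-1/\mathrm e-O(\epsilon))\mathrm{OPT}.$$

Rescale $\epsilon$. ∎

It remains to prove Lemma 5. All constructions below are used only in the analysis.

#### 4.3.1 Separating the scales

Let $\pi^*$ be a deterministic optimal policy for $f$. We may assume that it never probes a seed and never makes an offer that is certain to be rejected. Let $S^*$ be its seed set, and let $m_v$ be the marginal value of $v\in S^*$ when she joins. Then $m(S^*)=f(S^*)\le1$, and $m(A)\le f(A)$ for all $A\subseteq S^*$.

Given a number $\theta$, call an offer *major* if the user's current marginal value is at least $\theta$, and *minor* otherwise. A user's major offers precede her minor offers, and at most $1/\theta$ major offers are accepted.

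Let $h_v$ be the probability that $v$ accepts a major offer. Given a number $\alpha$, declare $v$ heavy if $h_v\ge\alpha$. There are at most $1/(\theta\alpha)$ heavy users.

We generate a run of $\pi^*$ as follows, with $q$ as in (3).

- Every minor offer in the decision tree of $\pi^*$ has its own independent coin of bias $q$. Let $\omega$ be the vector of all these coins.
- A major offer to a heavy user is *named* and is decided by a fresh coin.
- A major offer to a light user occupies a time interval of length $-\ln(1-q)\in(0,\infty]$. It is accepted, and ends at once, if a rate-one Poisson clock rings during the interval. Other offers take no time.

A *stretch* begins at the start of the run, after each ring, and after each named offer. Its *schedule* is the sequence of timed offers that would be made before the next named offer, or the end of the run, if the clock never rang. The schedule is determined by $\omega$ and the past.

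Let $d_v$ be the least time from a ring during another user's offer to the start of a later offer to $v$ in the same schedule. Put $d_v=\infty$ if there is no such pair.

Call a seed $v$ *good* if
$$m_v\notin(\eta,\theta),\qquad h_v\notin(\eta,\alpha),\qquad d_v\notin(\eta,\delta).$$
Let $S^\circ$ be the set of good seeds.

**Lemma 6.** *There are $\theta\ge\alpha$ and a candidate $\delta\le g(\alpha)$ such that, with $\eta=g(\delta)$, we have $\mathbb E\,m(S^\circ)\ge\mathrm{OPT}_f-3\epsilon$.*

*Proof.* Group the intervals $(t_{i+1},t_i)$ into $J$ consecutive blocks, each consisting of $J$ sub-blocks of $J+1$ intervals. Since $m(S^*)\le1$, in some block the seeds with $m_v$ in its interior contribute at most $\epsilon$ in expectation. Let $\theta$ be the upper end of that block. This determines $h$.

Within that block, choose a sub-block in the same way for $h_v$, and let $\alpha$ be its upper end. This determines $d$. Among the last $J$ intervals of that sub-block, choose $(\eta,\delta)$ in the same way for $d_v$. ∎

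Fix these parameters. We choose $g$ so small that $\sqrt\eta$ times each of the finitely many bounded quantities below is at most $\epsilon$. This is not circular, because their bounds do not involve $\eta$.

When we condition on the *history* of a run, we expose the offers in order, and at each ring we also expose the abandoned part of the schedule. That part depends only on coins in a branch the run does not enter. Every later offer is therefore still accepted with the conditional probability in (3).

There are at most $1+1/\theta+K/(\theta\alpha)\le D$ stretches. Each schedule has at most $K$ offers to $v$, so $\Pr[d_v\le\eta]\le DK\eta$. A ring witnessing this event precedes any acceptance by $v$, and at most $K$ offers to her follow it. By (3), for every $\hat p\in[0,1]$,

$$\Pr[d_v\le\eta\text{ and }v\text{ accepts a coupon with }p_{v,c}\le\hat p]\le DK^2\eta\,\hat p. \tag{4}$$

#### 4.3.2 The reference skeleton

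Cut each schedule into *windows* of length $\delta$, the last possibly shorter. The runs of $\pi^*$ then form a tree.

Its root is a batch node whose edges, all marked reject, select $\omega$. Each named offer is a named node. Each window is a batch node, with one accept edge for every offer meeting the window and one reject edge for the absence of a ring. Each completed run is a terminal $\ell$. Let $b_\ell^*\in\mathcal B$ be $B$ minus the major coupons accepted in that run.

A user is *spoiled* at a window if the clock rings during another user's offer and a later offer to her meets the same window. This is determined by the path. A spoiled user has $d_v<\delta$, so **every spoiled good seed has $d_v\le\eta$**.

Two changes turn this tree into a skeleton.

First, delete the nonterminal nodes beyond the first $D$ on each path, together with their subtrees. The expected duration of a run equals its expected number of rings, which is at most $1/\theta$. The root, the named nodes and the last windows of stretches number at most $5K/\alpha^2\le1/\delta$. Hence the expected number of nonterminal nodes is at most $2/(\theta\delta)\le\epsilon D$, and the deletion loses probability at most $\epsilon$.

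Second, replace each named coupon $c$ for $v$ by the smallest coupon with the same value of $\lfloor p_{v,c}/(\epsilon\delta)\rfloor$. This leaves a bounded number of different named offers. Lower each of the two edge probabilities, if necessary, to its value under the rounded coupons.

In $1-q=(1-p_{v,c})/(1-p^-)$, rounding raises the numerator and denominator by at most $\epsilon\delta$ each. So the loss at the node is at most $\epsilon\delta/(1-p^-)$. Along the run, $\mathbf 1[v\text{ is not a seed}]/(1-p^-)$ is a supermartingale starting at $1$. The expected loss at the $j$th offer to $v$ is therefore at most $\epsilon\delta$. Summing over $j\le K$ and the heavy users gives at most $\epsilon$.

Set the batch caps and terminal budgets to zero. A *reference skeleton* is any skeleton obtained from this one by the following operations:

- lowering probabilities, and deleting edges whose probability reaches zero;
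- raising a batch cap, up to the coupon of the offer on that edge;
- raising the budget of a terminal $\ell$, up to $b_\ell^*$.

These operations preserve the skeleton conditions because $\pi^*$ is feasible.

We view lowered probabilities as killing the run with independent coins. Probabilities and expectations *in* a reference skeleton count only surviving runs. Upper bounds on probabilities, and on expectations of nonnegative variables, remain valid under further killing.

**Lemma 7.** *Suppose the nodes of a skeleton $\mathcal R$ have labels from a set of bounded size. Suppose a label determines the node's kind, named offer and budget, and the mark and cap of its incoming edge.*

*We can lower the probabilities leaving each node by at most $\epsilon/(DT)$ in total, and map the result onto a skeleton $Q'$ of bounded size and bounded denominators. The map preserves labels, and at every node the edges with image $e$ have total probability exactly $q_e$.*

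*Every plan on $\mathcal R$ yields a plan on $Q'$ in which $(a_s,y_s)$ is the average of $(a_\ell,y_\ell)$ over the preimages $\ell$ of $s$, weighted by their lowered probabilities.*

*Proof.* Define types from the deepest level upward. Suppose the next level has $L$ possible types. At each node, scale down the edges to children of each type so that their total is rounded down to a multiple of $1/\lceil LDT/\epsilon\rceil$. The node's type is its label together with these totals. By induction, the number of types is bounded. Obtain $Q'$ by identifying nodes with the same sequence of types from the root. Every path of $Q'$ is the image of a path of $\mathcal R$, so $Q'$ is a skeleton.

By Lemma 1(b), a plan transfers to the lowered tree. Choose a random map $\iota$ from $Q'$ back into that tree, from the root down. For an edge $e$ leaving $u$, choose a preimage $e'$ leaving $\iota(u)$ with probability $q_{e'}/q_e$. A user draws her script independently of $\iota$ and uses at $u$ her list at $\iota(u)$, with tags replaced by their images.

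This is a valid script on $Q'$. It gives $\mu_e=\mathbb E\mu_{\iota(e)}$ and $y_s=\mathbb Ey_{\iota(s)}$, and terminal costs average in the same way. Thus (C1)–(C3) hold. Finally, the path to $\iota(s)$ has the law of a path in the lowered tree conditioned on its image ending at $s$. ∎

#### 4.3.3 Imitating the optimal policy

Fix a reference skeleton $\mathcal R$ mapped onto a skeleton $Q$ of bounded size, and suppose every terminal of $Q$ has been linearized. For a surviving run, write $\ell$ for its terminal and $s$ for the image of $\ell$. Let $S_{\rm maj}$ be the good seeds who accepted major offers. Let $S_{\rm min}$ be the good light seeds who accepted minor offers.

We construct a plan on $\mathcal R$. Each light user follows:

- a *main script* with probability $1-2\epsilon$;
- one of $D$ *batch reserve scripts*, each with probability $\epsilon/D$;
- a *terminal reserve script* with probability $\epsilon$.

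These scripts may themselves be random. Whenever we assign a cap or budget, we keep the old value if it is larger.

**Lemma 8.** *We can assign caps from a set of bounded size, keeping $\mathcal R$ a reference skeleton, and choose batch lists satisfying (C1) and (C2), so that*
$$\langle w_s,a_\ell\rangle\ge\min\{1,w_s(S_{\rm maj})\}-6\epsilon$$
*except on an event of probability $O(\epsilon)$ in $\mathcal R$.*

*Proof.* Give two light users the same *color* if their values $\lfloor Dw_{s,v}/\epsilon\rfloor$ agree at every terminal $s$ of $Q$. The number $r$ of colors is bounded. Put
$$\kappa=\epsilon/(rD),\qquad\gamma=\epsilon\kappa/K,\qquad\zeta=\sqrt\eta\le\epsilon\kappa/T.$$

For a color $\chi$, let $\Sigma_\chi(c)=\sum_{v\in\chi}p_{v,c}$. An offer $(v,c)$ with $v\in\chi$ is *abundant* if $\Sigma_\chi(c)\ge T$, and *scarce* otherwise. An accept edge of a batch node inherits the color and status of its offer. We say it is *served* if $\mu_e$ is supported on its color and $\|\mu_e\|_1\ge1-5\epsilon$.

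*Abundant edges.* Let $c_\chi$ be the smallest coupon with $\Sigma_\chi(c_\chi)\ge T$. Assign this cap to every abundant edge of color $\chi$.

For $0\le i<D$, the $i$th batch reserve script of $v\in\chi$ has entries only at depth $i$. At each batch node there with abundant edges of color $\chi$, it offers $c_\chi$, tagged with one of these edges in proportion to $q_e$. The expected mass tagged $e$ is at least $(\epsilon/D)q_ep_{v,c_\chi}$. Since $\epsilon/D\ge1/T$, Lemma 1(a) lets us set
$$\mu_e(v)=p_{v,c_\chi}/\Sigma_\chi(c_\chi)\le1/T.$$
Thus all abundant edges are served.

*Scarce edges.* Call a scarce edge with offer $(v,c)$ *regular* if $p_{v,c}\le\zeta$, the offer lies entirely within its window, and $v$ was not spoiled earlier on the path. By (3), its probability is at most $\zeta$.

Fix a batch node and a color. Sort its regular edges by increasing coupon value. Cut them into consecutive groups $E_1,E_2,\dots$ of probability between $\kappa$ and $\kappa+\zeta$, except that the last group may be smaller. We serve $E_{j+1}$ with the offers of $E_j$.

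Let $c_j$ be the largest coupon in $E_j$. Let $c_j'$ be the smallest coupon with
$$\lfloor\Sigma_\chi(c'_j)/\gamma\rfloor=\lfloor\Sigma_\chi(c_j)/\gamma\rfloor.$$
Assign the cap $c_j'$ to all edges of $E_{j+1}$. It is at most their true coupons. Over the whole tree, each color uses at most $T/\gamma+1$ such caps.

For each offer $(v,c)$ in $E_j$, put $\min\{c,c'_j\}$ in the main script of $v$, keeping the order of the schedule. Tag it with a random edge of $E_{j+1}$, chosen in proportion to its probability.

To check the probe limit, consider the last window on a path in which $v$ has an entry. Before this window she is neither spoiled nor a seed. All her entries on the path therefore correspond to distinct offers in the run that reaches this window and has no ring in it. There are at most $K$ of them.

The same observation shows that the entry for an edge $e$ has mass at least $p_{v,c}-p^-\ge(1-\zeta)q_e$, less the drop in attractiveness from lowering its own coupon. Each user has at most $K$ offers in $E_j$, so these drops total at most
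$$K\big(\Sigma_\chi(c_j)-\Sigma_\chi(c'_j)\big)\le\epsilon\kappa.$$
Let $M_v\le\zeta$ be the mass of $v$'s entries from $E_j$. Then $M=\sum_vM_v\ge(1-2\epsilon)\kappa$. By Lemma 1(a), for all $e\in E_{j+1}$ we can set
$$\mu_e(v)=\frac{(1-2\epsilon)M_v}{\max\{M,\kappa+\zeta\}}.$$
This satisfies (C1) and (C2), and serves $E_{j+1}$.

*Unserved seeds.* Let $\hat p_v$ be the largest attractiveness of a scarce offer to $v$, or $0$ if there is none. Then $\sum_v\hat p_v\le rT$. A light user in $S_{\rm maj}$ has $h_v\le\eta$. If her edge is unserved, it is scarce and one of the following occurs.

1. We have $\hat p_v>\zeta$. There are at most $rT/\zeta$ such users, so the probability is at most $rT\sqrt\eta$.
2. Her offer has attractiveness at most $\zeta$ and crosses a window boundary. The probability is at most $2D\zeta$.
3. She was spoiled earlier. By (4), the probability is at most $DK^2\eta rT$.
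4. Her edge lies in a first group $E_1$. The probability is at most $Dr(\kappa+\zeta)\le2\epsilon$.

These probabilities sum to $O(\epsilon)$. Outside these events, each light $v\in S_{\rm maj}$ has a served edge, which contributes at least $(1-5\epsilon)w_{s,v}-\epsilon/D$ to $\langle w_s,a_\ell\rangle$. Each heavy $v\in S_{\rm maj}$ belongs to $A_\ell$. Summing over at most $D$ edges proves the lemma. ∎

**Lemma 9.** *We can assign budgets from a subset of $\mathcal B$ of bounded size, keeping $\mathcal R$ a reference skeleton, and complete the plan so that*
$$\Psi_s(y_\ell)\ge\min\{1,\bar w_s(S_{\rm min})\}-\xi,$$
*where $\xi\ge0$ has expectation $O(\epsilon)$ in $\mathcal R$.*

*Proof.* First fix an arbitrary terminal of $Q$ and omit its index from the linearization. Call $c$ a *core coupon* for $v$ if $p_{v,c}\le z_v$. For $\lambda\ge\bar\lambda$, the *surplus* when $v$ accepts $c$ is $(\bar w_v-\lambda c)^+$. By Lemma 2(b), only core coupons have positive surplus.

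Let $\phi_{v,k}(\lambda)$ be the largest expected surplus obtainable from an unprobed light user $v$ with at most $k$ offers. Then $\phi_{v,k}\le\bar w_vz_v$, and $\sum_v\bar w_vz_v\le G\le2/\epsilon$.

Let $U$ be the set of unspoiled light users who receive a minor offer in the run. Let $k_v$ be $K$ minus the number of major offers to $v$. Both are determined by $\ell$. With $c_v$ denoting the coupon accepted by $v$, put
$$\Phi(\lambda)=\sum_{v\in U}\phi_{v,k_v}(\lambda),\qquad Z(\lambda)=\sum_{v\in S_{\rm min}}(\bar w_v-\lambda c_v)^+.$$

*Step 1: concentration.* We claim that, for each fixed $\lambda\ge\bar\lambda$,

$$\mathbb E\big(Z(\lambda)-\Phi(\lambda)\big)^+\le\sqrt{\eta G}+DK^2\eta G. \tag{5}$$

By (4), the spoiled users contribute at most $DK^2\eta G$ to $\mathbb EZ(\lambda)$.

Whether $v\in U$ is known from the history at her first minor offer, because no later major offer to her is possible. From that moment, let $X_v\in[0,\bar w_v]$ be the best expected surplus obtainable with her remaining offers, or her realized surplus once she accepts. Initially $X_v\le\phi_{v,k_v}(\lambda)$. This is because the surplus of an increasing list is nonincreasing in $\sigma_v$, and rejections only condition $\sigma_v$ to be larger.

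By its definition, $X_v$ is a supermartingale. Consequently, the total realized surplus of $U$ is at most $\Phi(\lambda)$ plus the sum of the centered increments of all the $X_v$. These increments form a martingale difference sequence.

A non-core offer leaves $X_v=0$ under either answer, so it contributes no variance. A core offer accepted with probability $q$ contributes at most $q\bar w_v^2$. User $v$ accepts a core coupon with probability at most $z_v$. The total variance is therefore at most $\sum_v\bar w_v^2z_v\le\eta G$, which proves (5).

*Step 2: rounding the budget.* The function $\Gamma=\sum_v\sum_{k=1}^K\phi_{v,k}$ is continuous and nonincreasing, takes values in $[0,2K/\epsilon]$, and does not depend on the run. Hence there is a bounded number of points $\lambda_j\ge\bar\lambda$ such that every $\lambda\ge\bar\lambda$ has some $\lambda_j\le\lambda$ with $\Gamma(\lambda_j)\le\Gamma(\lambda)+\epsilon$. Since each summand is nonincreasing, also $\Phi(\lambda_j)\le\Phi(\lambda)+\epsilon$ in every run.

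Let $b$ be the smallest member of $\mathcal B$ with
$$\lfloor\min\{1,\lambda_jb\}/\epsilon\rfloor=\lfloor\min\{1,\lambda_jb^*_\ell\}/\epsilon\rfloor\quad\text{for all }j.$$
Then $b\le b_\ell^*$, and $b$ takes a bounded number of values.

Consider the following linear program. For each $v\in U$, treated as unprobed, choose a distribution over increasing lists of at most $k_v$ core coupons. Also choose a number $\tau\ge0$. The expected payment plus $\tau$ must be at most $b$. The objective is to maximize $W+\bar\lambda\tau$, where $W$ is the expected $\bar w$-weight of the users who accept.

In an increasing list, the coupons with $\bar w_v-\lambda c\le0$ form a suffix that can be deleted. Duality therefore gives the optimal value
$$L=\min_{\lambda\ge\bar\lambda}\big(\lambda b+\Phi(\lambda)\big)\ge\min_j\big(\lambda_jb+\Phi(\lambda_j)\big)-\epsilon.$$

The minor seeds cost at most $b_\ell^*$. So, for every $j$,
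$$\min\{1,\bar w(S_{\rm min})\}\le\min\{1,\lambda_jb^*_\ell\}+Z(\lambda_j)\le\lambda_jb+\epsilon+Z(\lambda_j).$$
Combining the last two displays gives

$$\min\{1,\bar w(S_{\rm min})\}\le\min\{1,L\}+2\epsilon+\sum_j\big(Z(\lambda_j)-\Phi(\lambda_j)\big)^+. \tag{6}$$

Sum the last term over all terminals of $Q$. By (5) and the choice of $g$, this sum has expectation $O(\epsilon)$. We may therefore use (6) for the terminal $s$ actually reached, even though $s$ depends on the run.

*Step 3: the terminal lists.* At $\ell$, use the linearization of its image $s$. Assign the budget $b$ and take an optimal solution of the linear program.

Delete from its lists the coupons above $\epsilon^3b$. Their total mass is at most $\epsilon^{-3}$, so the lost weight is at most $\eta\epsilon^{-3}$. Put the remaining lists in the main scripts at $\ell$. For $v\in U$, every batch entry on the path corresponds to a major offer that was really made and rejected. The limit of $K$ entries therefore still holds.

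These earlier entries can only reduce terminal masses. For one user, the total reduction is at most the largest attractiveness of an earlier entry. Since $p\le-\ln(1-p)$, this is at most the time spent on her major offers. The run lasts at most $D\delta$, so the lost weight is at most $\eta D$. When applying Lemma 1(a) in Lemma 8, we keep these terminal masses unchanged. The main scripts thus give a vector $y'\le z$ with $\Psi(y')\ge W-O(\epsilon)$.

If $\bar\lambda\tau<\epsilon$, put $\beta=0$. Otherwise put $\beta=\min\{1,\bar\lambda\tau\}/G$, which is at most $\epsilon$ by Lemma 2(b). For every user with $z_v>0$, the terminal reserve script offers $\bar c_v$ at $\ell$ with probability $\beta/\epsilon$.

When $\beta>0$, Lemma 2(b) gives
$$\bar c_v\le\eta/\bar\lambda\le\eta b/\epsilon\le\epsilon^3b,\qquad \beta\sum_v\bar c_vz_v\le\beta G/\bar\lambda\le\tau.$$
So these entries are allowed, and (C3) holds.

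Finally, $y_\ell=(1-2\epsilon)y'+\beta z$. By concavity,
$$\Psi(y_\ell)\ge(1-2\epsilon)\Psi(y')+\beta G\ge\min\{1,L\}-O(\epsilon).$$
Together with (6), this proves the lemma. ∎

#### 4.3.4 Proof of Lemma 5

Apply Lemma 7 to the initial reference skeleton to obtain $\mathcal R_0$ and $Q_0$.

Given $\mathcal R_{t-1}$ mapped onto $Q_{t-1}$, apply Lemmas 8 and 9 to the linearizations computed by Algorithm 1. Label each node with its image in $Q_{t-1}$, its new incoming cap and its new budget. Apply Lemma 7 again to obtain $\mathcal R_t$ and $Q_t$. The labels define a map under which $Q_t$ refines $Q_{t-1}$.

The size and denominators of $Q_t$ are bounded in terms of $|Q_{t-1}|,\epsilon,K,\delta$ alone. Iterating $T$ times defines the bounded number $N$, so Algorithm 1 tries this sequence. Each use of Lemma 7 kills probability at most $\epsilon/T$. Thus every $\mathcal R_t$ retains probability $1-O(\epsilon)$.

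We next bound the value of P.B in step $t$. Fix a surviving run, let $s$ be its terminal in $Q_{t-1}$, and put $\hat x=x_s+z_s/T$. Apply (2) to $A=\{v\in S^\circ:m_v>\partial_vF(\hat x)\}$. Since $m(A)\le f(A)$,

$$m(S^\circ)\le F(\hat x)+\sum_{v\in S^\circ}\min\{m_v,\partial_vF(\hat x)\}.$$

Good minor seeds have $m_v\le\eta$, and the heavy ones among them contribute at most $\eta/\delta\le\epsilon$. Using Lemma 2(c), the accuracy of $w_s$, and $m(S^\circ)\le1$, we get

$$m(S^\circ)-F(x_s)-3\epsilon\le\min\{1,w_s(S_{\rm maj})\}+\min\{1,\bar w_s(S_{\rm min})\}.$$

Write $\Pi_t=\sum_sP(s)F(x_s)$, summed over the terminals of $Q_t$. Take expectations in $\mathcal R_t$ and apply Lemmas 6, 8 and 9. The constructed plan satisfies

$$\sum_\ell P(\ell)\big(\langle w_s,a_\ell\rangle+\Psi_s(y_\ell)\big)\ge\mathrm{OPT}_f-\Pi_{t-1}-O(\epsilon).$$

By Lemma 7 and the concavity of $\Psi_s$, the optimum of P.B on $Q_t$ is at least as large.

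Passing from $Q_{t-1}$ to $Q_t$ loses at most $\epsilon/T$ of the previous value. Lemma 2(d) now gives

$$\Pi_t\ge\Pi_{t-1}+\frac1T\big(\mathrm{OPT}_f-\Pi_{t-1}-O(\epsilon)\big).$$

Since $\Pi_0=0$, it follows that
$$\Pi_T\ge\big(1-(1-1/T)^T\big)\mathrm{OPT}_f-O(\epsilon)\ge(1-1/\mathrm e)\mathrm{OPT}_f-O(\epsilon).$$
This proves Lemma 5, and with it Theorem 1. ∎

## 5 Tightness of the Approximation Ratio

The matching bound is an immediate consequence of known hardness results.

**Theorem 2.** *For any $K\ge1$ and fixed $\epsilon>0$, no randomized polynomial-time policy for P.A has ratio $1-1/\mathrm e+\epsilon$ unless NP = RP.*

*Proof.* Take one coupon of value $1$ that every user accepts, a budget $B=k$, and a coverage function $I$. Then P.A is maximum $k$-coverage, which is NP-hard to approximate within any constant above $1-1/\mathrm e$ [5]. Repeating the policy and keeping its best seed set would give ratio $1-1/\mathrm e+\epsilon/2$ with high probability. ∎

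In the value-oracle model, the same special case needs superpolynomially many queries to beat $1-1/\mathrm e$ by a constant [12].

## 6 Conclusion

For every constant probe limit, stochastic coupon probing has approximation threshold $1-1/\mathrm e$, the same as deterministic submodular maximization under a knapsack constraint [14]. Like other enumeration-based results for knapsack constraints [4], ours is theoretical, and a practical policy with this ratio remains to be found. Our proof also leaves open the case where $K$ is part of the input, and the extension in [15] that limits the total number of probed users.
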